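# Self-Calibration from Sign Measurements with a Fixed Sensing Matrix Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit vector in $\mathbb R^p$ is observed through $N$ sign measurements whose Gaussian sensing matrix carries an unknown perturbation of variance $\sigma_e^2$. The perturbation causes a mean square error (MSE) of order $\sigma_e/N$, against $\sigma_e^2/N$ without quantization. We ask whether this loss can be recovered from the signs that the same sensors have recorded for $T$ other signals, all unknown. For every fixed $p\ge3$ and additive noise variance $\sigma_n^2$, we prove that the minimax MSE has the exact order $N^{-1}(N^{-1}+\sigma_n+\sigma_e^2+\min\{\sigma_e,T^{-1}\})$. Without additive noise, we also compute the limit of the Cramér-Rao lower bound (CRLB) as $T\to\infty$. It is at most $1+1/p$ times the CRLB of the unquantized single-signal problem, and this factor is sharp. For $p=2$ without additive noise, no number of further signals changes the order of the MSE.

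## 1 Introduction

In the model of Zhu, Wang and Gu [1], a vector $w\in\mathbb R^p$ is observed through
$$
y=\operatorname{sign}\big((H+E)^{\mathsf T}w+n\big).\tag{1}
$$
The matrix $H\in\mathbb R^{p\times N}$ is known, while $E$ and $n$ have independent $\mathcal N(0,\sigma_e^2)$ and $\mathcal N(0,\sigma_n^2)$ entries. As long as only one signal is measured, $E^{\mathsf T}w$ is one more Gaussian noise term, and it is analyzed as such in [1].

A perturbation caused by manufacturing tolerances, however, stays in the device. Over time the device produces
$$
y_t=\operatorname{sign}\big((H+E)^{\mathsf T}w_t+n_t\big),\qquad t=0,1,\dots,T,\tag{2}
$$
with fresh noise $n_t$ but the same $E$. We call $w=w_0$ the *target* and $y_1,\dots,y_T$ the *archive*. None of the $w_t$ is known. How much does the archive help in estimating the target?

### 1.1 Problem Background

Quantization makes a small perturbation expensive. Let $\sigma_n=0$ and let $H$ be Gaussian. In the unquantized model [2], all $N$ sensors locate the direction of $w$ to within about $\sigma_e$, so the MSE is of order $\sigma_e^2/N$. In (1), only the roughly $N\sigma_e$ sensors nearly orthogonal to $w$ do so, and the MSE is of order $\sigma_e/N$.

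Known test signals would reveal the true sensor directions and remove this loss. In (2), the would-be test signals must be estimated by the same uncalibrated sensors, so their errors could reproduce the calibration error. We show that this happens in the plane, but not in higher dimensions.

### 1.2 Main Contribution

Our first result is the order of the minimax MSE $R(N,T)$ for every fixed $p\ge3$:
$$
R(N,T)\asymp\frac1N\Big(\frac1N+\sigma_n+\sigma_e^2+\min\Big\{\sigma_e,\frac1T\Big\}\Big).\tag{3}
$$
This holds for all $N\ge1$, $T\ge0$ and $\sigma_e,\sigma_n\in[0,1]$, with no logarithmic factors. For $\sigma_n=0$ and $N\ge\sigma_e^{-2}$ it gives three regimes.

| Archive length | Order of the MSE |
|---|---|
| $T\le\sigma_e^{-1}$ | $\sigma_e/N$, as with no archive |
| $\sigma_e^{-1}\le T\le\sigma_e^{-2}$ | $1/(NT)$ |
| $T\ge\sigma_e^{-2}$ | $\sigma_e^2/N$, as with no quantization |

Our second result is the exact limit of the CRLB for a long archive when $\sigma_n=0$. The price of quantization, of order $1/\sigma_e$ in (1), falls to at most $1+1/p$. Finally, we show that (3) fails for $p=2$.

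### 1.3 Related Work

For model (1), the CRLB and a convex form of the maximum likelihood problem are given in [1]. With Gaussian $H$, the single-signal problem is now well understood. Kuchelmeister and van de Geer [3] obtain the case $T=0$ of the upper bound in (3), up to logarithms. For logistic noise, see the lower bounds of Hsu and Mazumdar [4] and the sharp upper bounds in [5, 6]. The rate at $T=0$ is therefore of a known kind, and our contribution is the improvement that an archive allows.

Blind calibration from unquantized data has mostly concerned unknown sensor gains [7, 8]. Weiss and Yeredor [9] estimate the gains and phases of a uniform linear array from one-bit data by covariance fitting. In (2), every entry of the sensing matrix is perturbed and the signal distribution is unknown. The data in (2) are also the signs of a low-rank matrix, but the guarantees of one-bit matrix completion [10] degenerate as the additive noise vanishes.

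Closest in spirit is a rigidity theorem of Goaoc et al. [11]. They show that a planar measure whose support has interior is determined, up to a projective map, by the orientation patterns of its samples. That theorem is qualitative. To our knowledge, neither a rate nor an efficiency bound was known for (2).

We borrow several tools. Formula (6) below is a rescaled step of the iteration in [12]. The median selection is due to Nemirovski and Yudin (see [13]), the lower bounds use Le Cam's method [14], and Appendix E uses the classical Möbius net [15].

**Notation.** We write $d=p-1$, $\mathbb S$ for the unit sphere of $\mathbb R^p$, and $P_x=I-xx^{\mathsf T}$. For $x,x'\in\mathbb S$, let $\operatorname{dist}(x,x')=\min\|x\pm x'\|$. Separation of unit vectors refers to this distance. The columns of $H$, $E$ and $H+E$ are $h_i$, $e_i$ and $g_i$. For a generic sensor we drop the index $i$ and put $u=g/\|g\|$. The standard normal distribution function is $\Phi$, and $\psi=\Phi'^2/(\Phi(1-\Phi))$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $p$. We set $1/0=\infty$.

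Section 2 constructs the estimator and Section 3 shows that its rate is optimal. Section 4 treats the CRLB. Section 5 compares the two kinds of noise and settles the planar case, and Section 6 concludes.

## 2 Self-Calibrating Estimator

Throughout, $h_i\sim\mathcal N(0,I)$, and $\sigma_e,\sigma_n\in[0,1]$ are known. The target $w\in\mathbb S$ is deterministic. The signals $w_1,\dots,w_T\in\mathbb S$ have an unknown density $f$ with respect to the uniform distribution, with $1/2\le f\le2$. All $h_i$, $e_i$, $n_{it}$ and $w_t$ are independent. Define
$$
R(N,T)=\inf_{\hat w}\ \sup_{w,f}\ \mathbb E\|\hat w(H,y_0,\dots,y_T)-w\|^2 .
$$
When $\sigma_n=0$, taking the signals to have unit norm is only a normalization.

### 2.1 Counting Sensors in Thin Cones

Let $p\ge3$. If a positive combination of $p$ signals is nearly zero, few sensors can report $+1$ for all of them. The number that do measures how far the signals are from being linearly dependent. The perturbation does not blur this measurement, because each sensor applies the same vector $g$ to all $p$ signals.

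Let $X=(x_0,\dots,x_d)$ be unit vectors with $x_1,\dots,x_d$ linearly independent, and write
$$
x_0=\phi v-\sum_{j=1}^d\lambda_jx_j,\qquad v\in\mathbb S,\quad v\perp x_1,\dots,x_d,\quad \phi\ge0.\tag{4}
$$
We call $\phi$ the *gap* and $v$ the *normal* of $X$, and put $\lambda_0=1$. The tuple is *$\eta$-regular* if all $\lambda_j$ and the smallest singular value of $[x_1,\dots,x_d]$ are at least $\eta$. In that case any $d$ of its vectors span a parallelepiped of volume at least $c(\eta)$. The vertices of a centered regular simplex in a hyperplane form a $d^{-1/2}$-regular tuple with gap zero.

Fix a smooth, nonzero, radial function $\omega:\mathbb R^p\to[0,1]$ supported in $\{1\le\|h\|\le2\}$. Its purpose is to discard weak sensors. For any $X\in\mathbb R^{p\times p}$, define
$$
Z(X)=\omega(h)\,\mathbf 1\{g^{\mathsf T}x_j+n_j>0\text{ for }0\le j\le d\},\qquad Q(X)=\mathbb EZ(X).\tag{5}
$$

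**Lemma 1.** *Let $X$ be $\eta$-regular with $\delta\le\phi\le4\delta$, and let $\sigma_n\le\delta$. Let $X'$ be any tuple of unit vectors and put $D=\|X'-X\|_{\rm F}$. The following hold with constants depending on $p$ and $\eta$.*

*(a) $Q(X)\le C\delta^d$, and $\nabla_{x_j}Q(X)=\kappa\lambda_jv+O(\delta^d)$ for $0\le j\le d$, where $\kappa\asymp\delta^{d-1}$. If $\sigma_n=0$, then $Z(X)\ne0$ implies $\operatorname{dist}(u,v)\le C\delta$.*

*(b) $|Q(X')-Q(X)-\langle\nabla Q(X),X'-X\rangle|\le C(\delta+D)^{d-2}D^2$.*

*(c) If $\sigma_e^2\le\delta$, then $\mathbb E\big[Z(X')(1+\operatorname{dist}(u,v)/\delta)^d\big]\le C\delta^d(1+D/\delta)^{2d}$.*

*Proof.* See Appendix A. ∎

### 2.2 The Refinement Step

Fix $\eta=1/(4\sqrt d)$, an integer $k$, the scale $\delta=1/k$ and a threshold $\beta>0$. Suppose we have pilot estimates $\tilde w_0,\dots,\tilde w_k\in\mathbb S$, and $N$ sensors whose vectors and noises are independent of the signals and the pilots. For a $d$-element set $S\subset\{1,\dots,k\}$, let $W_S=(w_0,(w_t)_{t\in S})$, and define $\tilde W_S$ likewise.

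**Step 1.** Estimate each signal separately by
$$
\bar w_t=\sqrt{1+\sigma_e^2+\sigma_n^2}\,\Big(\tilde w_t+\frac{\sqrt{\pi/2}}{N}\sum_{i=1}^Nh_i\big(y_{it}-\operatorname{sign}(h_i^{\mathsf T}\tilde w_t)\big)\Big).\tag{6}
$$
Given the signals and pilots, $\bar w_t$ is unbiased, because $hy_t$ has mean $\sqrt{2/\pi}\,(1+\sigma_e^2+\sigma_n^2)^{-1/2}w_t$.

**Step 2.** Call $S$ admissible if $\tilde W_S$ is $\eta$-regular with gap in $[\delta,4\delta]$. Greedily choose a maximal family $\mathcal F$ of admissible sets whose normals $\tilde v_S$ are $\delta$-separated. If $|\mathcal F|<\beta k^{d-1}$, return $\hat w=\tilde w_0$.

**Step 3.** For $S\in\mathcal F$, let $\hat Q_S$ be the average of $Z(W_S)$ over the sensors, which can be read from the data. Let $b_{S,t}$ be the gradient of $Q$ at $\tilde W_S$ with respect to signal $t$. Put $a_S=P_{\tilde w_0}b_{S,0}$ and
$$
r_S=\hat Q_S-Q(\tilde W_S)-\sum_{t\in S}b_{S,t}^{\mathsf T}(\bar w_t-\tilde w_t).
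$$
With $M^+$ the pseudoinverse of $M=\sum_{S\in\mathcal F}a_Sa_S^{\mathsf T}$, return
$$
\hat w=\tilde w_0+M^{+}\sum_{S\in\mathcal F}a_Sr_S.\tag{7}
$$

The counts locate the target relative to the other signals. Each $\bar w_t$ has variance at least of order $\sigma_e/N$, but different signals rely mostly on different sensors, so these errors largely cancel in (7).

**Proposition 1.** *For every $\zeta\in(0,1)$ there are $\beta,c_\zeta\in(0,1)$ and $C_\zeta$, depending only on $p$ and $\zeta$, with the following property. Suppose that $\mathbb E\|\tilde w_t-w_t\|^{2d}\le\epsilon^{2d}$ for $0\le t\le k$, that $\max\{\sigma_n,\sigma_e^2\}\le\delta\le c_\zeta$, and that $\epsilon\le c_\zeta\delta$. Then*
$$
\mathbb E\|\hat w-w\|\le\zeta\epsilon+C_\zeta\Big(\frac{\epsilon^2}{\delta}+\sqrt{\frac\delta N}\Big).
$$

*Proof.* See Appendix B. ∎

Applying this step recursively to disjoint blocks of the data gives the upper bound in (3).

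**Theorem 1.** *For all $N\ge1$ and $T\ge0$,*
$$
R(N,T)\le\frac CN\Big(\frac1N+\sigma_n+\sigma_e\Big)\quad\text{if }p\ge2,\tag{8}
$$
$$
R(N,T)\le\frac CN\Big(\frac1N+\sigma_n+\sigma_e^2+\frac1T\Big)\quad\text{if }p\ge3.\tag{9}
$$
*For fixed $p$, the estimators need a number of arithmetic operations and evaluations of $\omega$, $Q$ and $\nabla Q$ that is polynomial in $N$ and $T$.*

*Proof.* See Appendix C. ∎

## 3 Minimax Lower Bound

No estimator improves on Theorem 1 by more than a constant factor.

**Theorem 2.** *For $p\ge3$, $N\ge1$ and $T\ge0$,*
$$
R(N,T)\ge\frac cN\Big(\frac1N+\sigma_n+\sigma_e^2+\min\Big\{\sigma_e,\frac1T\Big\}\Big).
$$
*This remains true if $f$ is known to be uniform.*

*Proof.* See Appendix D. ∎

The proof shows where the last two terms come from. The term $\sigma_e^2/N$ is the cost of finding a common rotation of all sensors, and it persists when all outputs in (2) are unquantized. The term $\min\{\sigma_e,1/T\}/N$ persists when $w_1,\dots,w_T$ are revealed. Hence, for $T\le\sigma_e^{-2}$, unknown random signals calibrate the device as well as known ones, up to a constant factor.

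## 4 Cramér-Rao Lower Bound

Let $\sigma_n=0$ and $\sigma_e>0$. As in [1], we now regard all signals as deterministic parameters. Let $J_T$ be the Fisher information of one sensor's data $(h,y_0,\dots,y_T)$ for $(w_0,\dots,w_T)\in\mathbb S^{T+1}$, in orthonormal tangent coordinates. The CRLB on the MSE of the target, written $\mathrm{CRLB}_T$, is the trace of the $w_0$ block of $(NJ_T)^{-1}$.

Our benchmark is the unquantized observation of the target alone. Since $g^{\mathsf T}w\sim\mathcal N(h^{\mathsf T}w,\sigma_e^2)$ given $h$, its CRLB on the sphere is $\mathrm{CRLB}_{\rm lin}=(p-1)\sigma_e^2/N$.

Let $\chi$ have the chi distribution with $p$ degrees of freedom, let $\xi\sim\mathcal N(0,1)$ be independent of it, and put
$$
\mu=\frac1p\,\mathbb E\big[(\mathbb E[\chi\mid\chi+\sigma_e\xi])^2\big].
$$

**Theorem 3.** *Let $p\ge3$. Suppose that $w_0,w_1,\dots$ is dense in $\mathbb S$ and that any $p$ of its terms are linearly independent. Then $\mathrm{CRLB}_T$ is nonincreasing in $T$, and*
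$$
\lim_{T\to\infty}\frac{\mathrm{CRLB}_T}{\mathrm{CRLB}_{\rm lin}}=\Gamma:=\frac12\Big(\frac1\mu+\frac{p+2}{p(\mu+2\sigma_e^2)}\Big).\tag{10}
$$
*Moreover $\Gamma\le1+1/p$, and $\Gamma\to1+1/p$ as $\sigma_e\to0$.*

*Proof.* See Appendix E. ∎

A sequence drawn as in Section 2 satisfies the hypotheses almost surely. The factor $1+1/p\le4/3$ is below the factor $\pi/2$ for a scalar one-bit quantizer with an ideally placed threshold [16]. This is possible because the archive carries information about the realization of $E$.

### An Example

Without an archive, $\mathrm{CRLB}_0/\mathrm{CRLB}_{\rm lin}=1/\mathbb E\psi(\xi/\sigma_e)$. Since $\int\psi\approx1.806$, this ratio is about $1.39/\sigma_e$ for small $\sigma_e$. For $p=3$ and $\sigma_e=0.01$, quantization multiplies the CRLB by about $139$. By (10), a long archive reduces that factor to about $4/3$.

## 5 Further Discussion

### 5.1 Multiplicative versus Additive Noise

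Fix $\sigma_z^2=\sigma_e^2+\sigma_n^2$. For a single signal of known unit norm, the two kinds of noise are interchangeable. When the norm is unknown, multiplicative noise is the more harmful one [1, Proposition 1].

For unit-norm signals, an archive makes it the less harmful one. If $N,T\ge\sigma_z^{-2}$, then (3) gives an MSE of order $\sigma_z/N$ for purely additive noise and $\sigma_z^2/N$ for purely multiplicative noise.

### 5.2 The Planar Case

For $p=2$ and $\sigma_n=0$, the signs reveal only an ordering on a circle. Many nonlinear deformations preserve that ordering, and self-calibration fails.

**Proposition 2.** *If $p=2$ and $\sigma_n=0$, then $R(N,T)\asymp N^{-2}+\sigma_e/N$ for every $T$.*

*Proof.* See Appendix F. ∎

## 6 Conclusion

In dimension three and above, a perturbed one-bit device can calibrate itself on unknown signals. We determined the minimax rate for every archive length, and the exact limiting CRLB without additive noise.

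The constants in (3) depend on $p$, and we have not determined that dependence. The sample splitting also makes them large, so the estimator establishes the rate but is not tuned for practice. Non-Gaussian nominal matrices, and signals of unknown norm under additive noise, remain open.

## Appendix A: Proof of Lemma 1

On a ball of radius $c$ about $X$ in $\mathbb R^{p\times p}$, the quantities $v,\phi,\lambda_j$ are smooth with bounded derivatives, provided $\phi$ may change sign. On this ball $\lambda_j\asymp1$. Differentiating $\phi=v^{\mathsf T}x_0$ and $v^{\mathsf T}x_j=0$ for $j\ge1$ gives $\nabla_{x_j}\phi=\lambda_jv$ for $0\le j\le d$.

Define $q$ by $\mathbb E[\omega(h)F(g)]=\int qF$ for all bounded $F$. It is radial, and it is the convolution of a fixed smooth compactly supported function with the law of $e$. So $q$ and its first two derivatives are $O(\exp(-\|g\|))$, uniformly in $\sigma_e\le1$.

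Condition on the noise and put $\bar n=\max_j|n_j|$. Use the coordinates $r=g^{\mathsf T}v$ and $z_j=g^{\mathsf T}x_j+n_j$ for $1\le j\le d$. The event in (5) becomes
$$
z_j>0,\qquad\sum_{j=1}^d\lambda_jz_j<\ell,\qquad\text{where }\ell=r\phi+\sum_{j=0}^d\lambda_jn_j .
$$
Substitute $z_j=\ell s_j/\lambda_j$, with $s$ in the standard simplex $\Sigma\subset\mathbb R^d$. Then, throughout the ball,
$$
Q=\Theta\ \mathbb E\int_{\mathbb R}\int_\Sigma\ell_+^d\,q(rv+g_\perp)\,ds\,dr,\qquad |\ell|+\|g_\perp\|\le C(|r\phi|+\bar n).\tag{11}
$$
Here $\Theta\asymp1$ is a smooth Jacobian factor, and $g_\perp\perp v$ is determined by $g_\perp^{\mathsf T}x_j=\ell s_j/\lambda_j-n_j$.

The first two derivatives of $\ell$ and of $rv+g_\perp$ with respect to the tuple are $O(|r|+\bar n)$. The factor $q$ and its derivatives are $O(\exp(-|r|))$. Since $d\ge2$, the function $\ell_+^d$ has a locally Lipschitz derivative. Differentiation under the integral therefore gives
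$$
\|\nabla^jQ\|\le C(|\phi|+\sigma_n)^{d-j},\qquad j=0,1,2,\tag{12}
$$
where the case $j=2$ is read as a local Lipschitz bound on $\nabla Q$.

**(a)** The bound on $Q$ is (12). In $\nabla Q$, the terms in which the derivative misses $\ell_+^d$ are $O(\delta^d)$. So are the errors from replacing $\nabla\ell$ by $r\nabla\phi$ and $q(rv+g_\perp)$ by $q(rv)$. Thus $\nabla Q=\kappa\nabla\phi+O(\delta^d)$, where, with $\nu=\sum_j\lambda_jn_j$,
$$
\kappa=\frac{\Theta}{(d-1)!}\int_0^\infty r\,\mathbb E\big[(\nu+r\phi)_+^{d-1}-(\nu-r\phi)_+^{d-1}\big]\,q(rv)\,dr\le C\delta^{d-1}.
$$
The bracket is nonnegative. It is at least $(r\phi)^{d-1}$ when $\nu\ge0$, which has probability at least $1/2$. Also $\int_0^\infty r^dq(rv)\,dr=\mathbb E\omega(h)/\operatorname{area}(\mathbb S)$. Hence $\kappa\ge c\delta^{d-1}$. The last claim follows from (11) and $\operatorname{dist}(u,v)\le\sqrt2\|g_\perp\|/\|g\|$.

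**(b)** For $D\le c$, apply (12) along the segment from $X$ to $X'$, on which $|\phi|\le C(\delta+D)$. For $D>c$, the left side is bounded and the right side is bounded below.

**(c)** For $D>c$, the left side is at most $C\delta^{-d}$, which suffices. Let $D\le c$. On the event $\{Z(X')\ne0,\ \|g\|\ge1/2\}$, the inequality in (11) for $X'$ gives $\operatorname{dist}(u,v)\le C(\delta+D+\bar n)$. By the integral formula in (11), this event contributes at most
$$
C\,\mathbb E\big[(1+(D+\bar n)/\delta)^d(\delta+D+\bar n)^d\big]\le C\delta^d(1+D/\delta)^{2d}.
$$
If $\omega(h)\ne0$ and $\|g\|<1/2$, then $\|e\|>1/2$. This has probability at most $C\sigma_e^{4d}\le C\delta^{2d}$, and so contributes at most $C\delta^d$. ∎

## Appendix B: Proof of Proposition 1

Put $\Delta_t=w_t-\tilde w_t$ and $D_S=\|W_S-\tilde W_S\|_{\rm F}$.

**Packing bounds.** Comparing volumes gives two facts about a $\delta$-separated subset of $\mathbb S$.

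- (P1) At most $C(1+\tau/\delta)^d$ of its points lie within $\tau$ of a given point.
- (P2) For orthonormal $x,x'$, at most $C(\tau+\delta)\delta^{1-d}$ of its points $v$ satisfy $|v^{\mathsf T}x|\le4\delta$ and $|v^{\mathsf T}x'|\le\tau$.

Consider a family of $\eta$-regular tuples with a common first vector $x_0$, gaps at most $4\delta$, and $\delta$-separated normals. By (P2) with $\tau=1$, it has at most $Ck^{d-1}$ members. Any other vector of a tuple is orthogonal to that tuple's normal and makes an angle at least $c$ with $\pm x_0$. By (P2) with $\tau=C\delta$, it occurs in at most $Ck^{d-2}$ members. Applying both bounds to $\mathcal F$ gives
$$
\mathbb E\sum_{S\in\mathcal F}D_S^j\le Ck^{d-1}\epsilon^j,\qquad0\le j\le2d.\tag{13}
$$

**Step 2 rarely fails.** Let $\mathcal A$ consist of the sets $S$ for which the true tuple $W_S$ is $2\eta$-regular with gap in $[2\delta,3\delta]$.

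First, $\Pr(S\in\mathcal A)\ge c\delta$. Since $f\ge1/2$, it suffices to check this for uniform signals, and by rotation invariance we may then take $w_0$ uniform as well. With probability at least $c$, the vectors $(w_t)_{t\in S}$ lie near $d$ vertices of a centered regular simplex in a hyperplane. The points $w_0$ near the remaining vertex that give the required gap have measure at least $c\delta$.

Second, given all signals but one $w_t$ with $t\in S$, the probability of $S\in\mathcal A$ is at most $C\delta$. Indeed, $|\det W_S|\le3\delta$ and regularity force $w_t$ to lie within $C\delta$ of the span of the other $d$ vectors. Disjoint sets give independent events, so
$$
\mathbb E|\mathcal A|\asymp k^{d-1},\qquad\operatorname{Var}|\mathcal A|\le C(k^d\delta+k^{2d-1}\delta^2)\le C\delta\,(\mathbb E|\mathcal A|)^2 .
$$

Join two members $S,S'$ of $\mathcal A$ by an edge if their normals are within $2\delta$. If $v_S$ is the normal of $W_S$, every $t\in S'\setminus S$ must then satisfy $|w_t^{\mathsf T}v_S|\le2\delta$. Given $W_S$, the expected number of neighbors of $S$ is therefore at most $C\sum_{j=1}^d(k\delta)^j\le C$.

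By the inequalities of Chebyshev and Markov, with probability at least $1-\zeta^2/2$ this graph has $a\ge ck^{d-1}$ vertices and $b\le Ck^{d-1}/\zeta^2$ edges. Turán's theorem then gives an independent set $\mathcal A'$ of size at least $a^2/(a+2b)\ge c\zeta^2k^{d-1}$.

Call $t$ bad if $\|\Delta_t\|>c_1\delta$, for a small constant $c_1$. If $0$ is not bad, the members of $\mathcal A'$ without bad indices are admissible, and their pilot normals are $\delta$-separated. Each index is bad with probability at most $C\epsilon/\delta$ and lies in at most $Ck^{d-2}$ members of $\mathcal A'$. So at least half of $\mathcal A'$ survives, except with probability $C\epsilon/(\zeta^2\delta)$. This is at most $\zeta^2/2$ if $c_\zeta$ is small.

By maximality, each surviving normal is within $\delta$ of a normal from $\mathcal F$. Thus (P1) gives $|\mathcal F|\ge\beta k^{d-1}$ with $\beta=c\zeta^2$. Step 2 therefore returns the pilot with probability at most $\zeta^2$. By the Cauchy-Schwarz inequality, this contributes at most $\zeta\epsilon$ to the expected error.

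**Error decomposition.** From now on we work on the event $|\mathcal F|\ge\beta k^{d-1}$, which is determined by the pilots. Constants may depend on $\zeta$.

By Lemma 1(a), $a_S=\kappa_S\tilde v_S+O(\delta^d)$. For a unit vector $x\perp\tilde w_0$, (P2) shows that at least half of the $S\in\mathcal F$ have $|x^{\mathsf T}\tilde v_S|\ge c\beta$. For small $c_\zeta$ it follows that $x^{\mathsf T}Mx\ge c\delta^{d-1}$. Hence the vectors $c_S=M^+a_S$ satisfy
$$
\|c_S\|\le C,\qquad\sum_Sc_Sa_S^{\mathsf T}=P_{\tilde w_0}.
$$
The matrices $K_t=\sum_{S\ni t}c_Sb_{S,t}^{\mathsf T}$ satisfy $\|K_t\|\le Ck^{d-2}\delta^{d-1}=C\delta$.

Since $|\tilde w_0^{\mathsf T}\Delta_0|=\|\Delta_0\|^2/2$, Lemma 1(b) and (7) give
$$
\hat w-w=\sum_Sc_S\big(\hat Q_S-Q(W_S)\big)-\sum_{t=1}^kK_t(\bar w_t-w_t)+O\Big(\|\Delta_0\|^2+\sum_S(\delta+D_S)^{d-2}D_S^2\Big).\tag{14}
$$
By (13), the remainder has expectation at most $C\epsilon^2/\delta$. Given the signals and pilots, each of the first two terms is a centered average over $N$ independent sensors. It remains to show that, before centering, one sensor's contribution to each has second moment at most $C\delta$.

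**The first term.** Write $Z_S=Z(W_S)$. In $(\sum_SZ_S)^2$, charge each pair to the member whose pilot normal is farther from $u$. By (P1),
$$
\Big(\sum_SZ_S\Big)^2\le C\sum_SZ_S\big(1+\operatorname{dist}(u,\tilde v_S)/\delta\big)^d .
$$
By Lemma 1(c) and (13), the expectation is at most $C\delta^dk^{d-1}=C\delta$.

**The second term.** One sensor contributes a vector of norm at most $C\|h\|\,\delta\sum_{t=1}^k(I_t+I_t')$, where
$$
I_t=\mathbf 1\{y_t\ne\operatorname{sign}(h^{\mathsf T}w_t)\},\qquad I'_t=\mathbf 1\{\operatorname{sign}(h^{\mathsf T}w_t)\ne\operatorname{sign}(h^{\mathsf T}\tilde w_t)\}.
$$
This bound does not involve $\mathcal F$, so we may drop the restriction to the event above. Given $(h,e)$, the $I_t$ are independent with means at most $C(\|e\|+\sigma_n)/\|h\|$. Therefore
$$
\mathbb E\Big[\|h\|^2\Big(\delta\sum_tI_t\Big)^2\Big]\le C(\sigma_e^2+\sigma_n^2+\delta)\le C\delta .
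$$
Finally, $(\delta\sum_tI'_t)^2\le\delta\sum_tI'_t$, and $\mathbb E[\|h\|^2I'_t]=p\,\mathbb E\angle(w_t,\tilde w_t)/\pi\le C\epsilon\le C\delta$. ∎

## Appendix C: Proof of Theorem 1

**Median selection.** Let $m=4d-1$, and take $m$ independent estimates, each with expected error at most $s$. Select the one at the center of the smallest ball that contains $2d$ of the estimates, and normalize it.

Let $s_*$ be the median error. Then $2d$ estimates lie within $s_*$ of $w$. The selected ball has radius at most $2s_*$ and contains one of them. So the selected estimate has error at most $3s_*$, and at most $6s_*$ after normalization. Now $s_*^{2d}$ is at most the product of the $2d$ largest errors, so by independence $\mathbb Es_*^{2d}\le\binom m{2d}s^{2d}\le(4s)^{2d}$. The output thus has $L^{2d}$ error at most $24s$.

**Proof of (9).** Let $T\ge1$ and put
$$
\delta_0=\frac1N+\frac1T+\sigma_n+\sigma_e^2,\qquad\rho=\sqrt{\delta_0/N},
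$$
so that $1/N\le\rho\le\delta_0$. Fix $\zeta=1/(192m)$, a large constant $B$, and $L=B^{4/3}$. By induction on $N$, for all $T$ at once, we construct a unit-norm estimator whose $L^{2d}$ error is at most $B\rho$ for all $w$ and $f$.

If $L\delta_0>c_\zeta/2$, normalize $\sum_ih_iy_{i0}$. Its $L^{2d}$ error is at most $C/\sqrt N\le CB^{2/3}\rho\le B\rho$.

Otherwise $N,T\ge L\ge4m$. Form $2m$ disjoint blocks of $N'=\lfloor N/2m\rfloor$ sensors and $2m$ disjoint blocks of $T'=\lfloor T/2m\rfloor$ archived signals. Since $N'\ge N/4m$ and $T'\ge T/4m$, the inductive estimator for $(N',T')$ has error at most $\epsilon=4mB\rho$. Let $k=\lfloor1/(L\delta_0)\rfloor$ and $\delta=1/k$. Then
$$
k\le T',\qquad L\delta_0\le\delta\le2L\delta_0\le c_\zeta,\qquad\epsilon/\delta\le4mB^{-1/3}\le c_\zeta .
$$

Make $m$ independent runs, each with two sensor blocks and two signal blocks of its own. In each run, apply the inductive estimator, with the first sensor block and the first signal block, to the target and to $k$ signals of the second signal block. These signals are independent of the first blocks, so every pilot has $L^{2d}$ error at most $\epsilon$. Then refine using the second sensor block. Proposition 1 and median selection give an $L^{2d}$ error of at most
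$$
24\Big(\zeta\epsilon+C_\zeta\frac{\epsilon^2}{\delta}+C_\zeta\sqrt{\frac{\delta}{N'}}\Big)\le\frac{B\rho}2+C\Big(\frac{B^2}{LN}+\sqrt L\,\rho\Big)\le\frac{B\rho}2+CB^{2/3}\rho .
$$
Here $C$ does not depend on $B$, so for large $B$ the induction closes.

The recursion tree has at most $2N$ nodes. Each node processes at most $T+1$ signals, and each refinement examines at most $T^d$ sets. This gives the claim on the number of operations.

**Proof of (8).** Use the same induction with $\delta_0=1/N+\sigma_n+\sigma_e$, no archive, and the refinement $\hat w=\bar w_0$. For $N<2m$, any unit vector will do. With $I_0$ and $I_0'$ defined as in Appendix B, we have $\mathbb E[\|h\|^2(I_0+I'_0)]\le C(\sigma_e+\sigma_n+\epsilon)$. Hence
$$
\mathbb E\|\bar w_0-w\|\le C\sqrt{(\sigma_e+\sigma_n+\epsilon)/N'}\le C\sqrt B\,\rho,
$$
and median selection again closes the induction. ∎

## Appendix D: Proof of Theorem 2

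By Le Cam's method, $R\ge c\theta^2$ whenever two targets at angle $\theta\le1$ give data laws within total variation $1/2$. Take $f=1$. It suffices to prove each nonzero term of the bound separately.

**The term $1/N^2$.** Moving $w$ through an angle $\theta$ changes each $y_{i0}$ with probability at most $\theta/\pi$. Take $\theta=1/N$.

**The term $\sigma_e^2/N$.** Let $O$ be a planar rotation through $\theta$ in a plane containing $w$. The archived signals have a rotation invariant law, so replacing $w$ by $Ow$ has the same effect on the data law as replacing every $g_i$ by $O^{\mathsf T}g_i$. The Kullback-Leibler divergence between the laws of $(h,g)$ and $(h,O^{\mathsf T}g)$ is $\|O-I\|_{\rm F}^2/(2\sigma_e^2)\le\theta^2/\sigma_e^2$. Take $\theta=\sigma_e/\sqrt{2N}$ and use Pinsker's inequality.

**A general bound.** Suppose we reveal side information that includes $H$ and the archive, and whose law does not depend on $w$. Suppose that, given it, the $y_{i0}$ are independent and their success probabilities $F_i(w)$ are Lipschitz in $w$. For a generic sensor let
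$$
\bar I=\mathbb E\,\frac{\|\nabla F(w)\|^2}{F(w)(1-F(w))},
$$
averaged over the side information and a uniform $w$. The ratio is read as zero when $F\in\{0,1\}$.

Choose a great-circle arc of length $\theta$ uniformly at random, so that each of its points is uniform. Apply the Cauchy-Schwarz inequality along the arc to $\sqrt F$ and $\sqrt{1-F}$, and use subadditivity over the sensors. The squared Hellinger distance between the endpoints then has mean at most $N\theta^2\bar I/4$. Therefore
$$
R\ge c\min\{1,1/(N\bar I)\}.\tag{15}
$$

**The term $\sigma_n/N$.** Reveal $E$. Then $\bar I\le\sigma_n^{-2}\,\mathbb E[\|g\|^2\psi(g^{\mathsf T}w/\sigma_n)]\le C/\sigma_n$.

**The term $\delta/N$, where $\delta=\min\{\sigma_e,1/T\}$.** Each entry of $E$ can be generated as a uniform variable on $[-\varrho,\varrho]$, where $\varrho/\sigma_e$ is an independent chi variable with three degrees of freedom. Reveal all these half-widths, all additive noises, and $w_1,\dots,w_T$. The sensors are then conditionally independent, and each $g$ is uniform on a polytope $K$ cut out by $2p+T$ half-spaces.

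For $x\in K$, let $m_1(x)\le m_2(x)$ be the two smallest distances from $x$ to the $2p+T$ hyperplanes, and let $\nu(x)$ be a unit normal of the nearest one. The hyperplane $\Pi=\{x:x^{\mathsf T}w+n_0=0\}$ cuts $K$ into parts $K^\pm$, which extend to distances $\ell_\pm$ from $\Pi$. For almost every $w$,
$$
F=\frac{|K^+|}{|K|},\qquad\nabla F=\frac1{|K|}\int_{K\cap\Pi}x,\qquad|K^\pm|\ge\frac{|K\cap\Pi|\,\ell_\pm}p,
$$
where the last inequality follows from convexity. By the Cauchy-Schwarz inequality,
$$
\frac{\|\nabla F\|^2}{F(1-F)}\le\frac p{|K|}\Big(\frac1{\ell_+}+\frac1{\ell_-}\Big)\int_{K\cap\Pi}\|x\|^2 .\tag{16}
$$
From $x\in K\cap\Pi$, we stay in $K$ if we move a distance $m_1$ in any direction, or a distance $m_2$ orthogonally to $\nu$. Hence
$$
\ell_\pm\ge\max\{m_1,\ m_2\sin\angle(w,\nu)\}\ge\big(m_1m_2\sin\angle(w,\nu)\big)^{1/2}.
$$

Insert this in (16) and average over $w$ by the coarea formula. For fixed $x$ with $\|x\|>|n_0|$, the density of $x^{\mathsf T}w$ at $-n_0$ is at most $C/\|x\|$. Given $x^{\mathsf T}w=-n_0$, the vector $w$ is uniform on a sphere of dimension $p-2\ge1$ and radius $\varsigma=(1-n_0^2/\|x\|^2)^{1/2}$. On that sphere, the mean of $(\sin\angle(w,\nu))^{-1/2}$ is at most $C\varsigma^{-1/2}$.

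The mean of $\varsigma^{-1/2}\mathbf 1\{|n_0|<\|x\|\}$ over $n_0$ is bounded. Indeed, $\varsigma\ge1/2$ when $|n_0|\le\|x\|/2$, and elsewhere the density of $n_0$ is at most $C/\|x\|$. We obtain
$$
\bar I\le C\,\mathbb E\big[\|g\|\,m_1(g)^{-1/2}m_2(g)^{-1/2}\big].\tag{17}
$$

A given face of the box lies within $s$ of $g$ with probability at most $Cs/\sigma_e$. Two given faces do so with probability at most $C(s/\sigma_e)^2$. This follows from independence for different coordinates, and from $\mathbb E\varrho^{-2}=\sigma_e^{-2}$ for opposite faces. Given $h$, $e$ and the half-widths, the $T$ archive hyperplanes lie within $s$ of $g$ independently, each with probability at most $Cs/\|g\|$. Since $p\ge3$, we have $\mathbb E_h\|h+e\|^{-2}\le C$ for every $e$. Union bounds over hyperplanes and over pairs give
$$
\Pr(m_1\le s)\le Cs/\delta,\qquad\Pr(m_2\le s)\le C(s/\delta)^2 .
$$
Hölder's inequality in (17), with exponents $10$, $5/3$ and $10/3$, yields $\bar I\le C/\delta$. Now apply (15). ∎

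## Appendix E: Proof of Theorem 3

Write $\sigma=\sigma_e$. For tangent velocities $V=(V_0,\dots,V_T)$, view the information as the quadratic form $J_T(V)=\mathbb E(\partial_V\log\Pr(y\mid h))^2$.

**Regularity.** By linear independence, the set of possible sign patterns is locally constant. Each pattern corresponds to an open cone $K$. If $\gamma$ is the density of $e$, then
$$
|\partial_V\Pr(y\mid h)|\le\max_t\|V_t\|\int_{\partial K}\|x\|\,\gamma(x-h).
$$
Apply the divergence theorem to this integrand times a fixed vector interior to $K$. It bounds the score by a constant, depending on $K$ and $V$, times $\mathbb E[1+\|g\|\|e\|/\sigma^2\mid h,y]$. So $J_T$ is finite.

For square-integrable statistics $U_j$ with disjoint supports, Bessel's inequality gives
$$
\sum_j\frac{(\partial_V\mathbb EU_j)^2}{\mathbb EU_j^2}\le J_T(V).\tag{18}
$$
Apply this to one coordinate at a time of $hy_t$ and of $h(y_s\pm y_t)$. We get
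$$
\|V_t\|^2\le CJ_T(V),\qquad\|V_s\pm V_t\|^2\le CJ_T(V)\,\|w_s\pm w_t\|.\tag{19}
$$
In particular, $J_T$ is positive definite. The inverse of the $w_0$ block of $J_T^{-1}$ is the form
$$
J_T^*(a)=\min\{J_T(V):V_0=a\}.
$$
Discarding signs cannot increase information, so $J_T(V)$ and $J_T^*(a)$ are nondecreasing in $T$. For (10) it suffices to prove that $J^*(a):=\lim_TJ_T^*(a)$ equals $\|a\|^2/(\sigma^2\Gamma)$.

**Linear velocities.** For a matrix $A$, let $V^A_t=P_{w_t}A^{\mathsf T}w_t$. Moving the signals with these velocities affects the signs in the same way as replacing $g$ by $(I+sA)g$. At $s=0$, the score of that family for the data $(h,g)$ is $e^{\mathsf T}Ag/\sigma^2-\operatorname{tr}A$. The signs of $g$ against a dense sequence determine $u$. By martingale convergence, $J_T(V^A)$ increases to $\mathcal I(A)$, the second moment of the conditional mean of this score given $(h,u)$.

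Let $r=\|g\|$ and $\bar r=\mathbb E[r\mid h,u]$. The conditional density of $r$ is proportional to $r^{p-1}\exp(-(r-h^{\mathsf T}u)^2/2\sigma^2)$, so integration by parts gives $\mathbb E[r\,e^{\mathsf T}u\mid h,u]=p\sigma^2$. Since $P_ue=-P_uh$, the conditional mean of the score is
$$
p\,u^{\mathsf T}Au-\operatorname{tr}A-\bar r\,h^{\mathsf T}P_uAu/\sigma^2 .
$$
Given $u$, the vector $P_uh$ is $\mathcal N(0,\sigma^2P_u/(1+\sigma^2))$ and is independent of $(r,h^{\mathsf T}u)$. That pair has the law of $(\sqrt{1+\sigma^2}\,\chi,\ (\chi+\sigma\xi)/\sqrt{1+\sigma^2})$. Hence
$$
\mathcal I(A)=p^2\operatorname{Var}(u^{\mathsf T}Au)+\frac{p\mu}{\sigma^2}\,\mathbb E\|P_uAu\|^2 .
$$
Let $A_1$ and $A_2$ be the skew-symmetric and traceless symmetric parts of $A$. Using $\mathbb E(u^{\mathsf T}A_2u)^2=2\|A_2\|_{\rm F}^2/(p(p+2))$, we find
$$
\mathcal I(A)=\alpha_1\|A_1\|_{\rm F}^2+\alpha_2\|A_2\|_{\rm F}^2,\qquad\alpha_1=\frac\mu{\sigma^2},\quad\alpha_2=\frac p{p+2}\Big(\frac\mu{\sigma^2}+2\Big).
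$$
Take $w$ as the first coordinate axis. The constraint $V_0^A=a$ reads $(A_1+A_2)_{1j}=a_j$ for $j\ge2$, and each such entry counts twice in the Frobenius norms. Therefore
$$
\min\{\mathcal I(A):V_0^A=a\}=\frac{2\|a\|^2}{1/\alpha_1+1/\alpha_2}=\frac{\|a\|^2}{\sigma^2\Gamma}.\tag{20}
$$
This proves $J^*(a)\le\|a\|^2/(\sigma^2\Gamma)$.

**Bounded information forces linearity.** By (19), the minimizers defining $J_T^*(a)$ have uniformly bounded coordinates. A diagonal argument and monotonicity give an infinite sequence $V$ with $V_0=a$ and $J_T(V)\le J^*(a)$ for all $T$. By (19) again, $V_t=V(w_t)$ for a continuous odd tangent field $V(\cdot)$ on $\mathbb S$. Extend it by $V(sx)=sV(x)$ for real $s$.

We claim that $x\mapsto v^{\mathsf T}V(x)$ is linear on $v^\perp$ for every $v\in\mathbb S$. By oddness and continuity, it suffices to show that
$$
\Lambda(X):=\sum_{j=0}^d\lambda_j\,v^{\mathsf T}V(x_j)=0
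$$
for every tuple (4) with gap zero and all $\lambda_j>0$.

Suppose that $\Lambda(X)\ne0$, and let constants depend on $X$ and $V$. For small $\delta$, tilt $x_0$ so that the gap becomes $2\delta$. Rotations in a small fixed neighborhood of the identity produce at least $c\delta^{-d}$ copies of this tuple whose normals are $C_0\delta$-separated, with $C_0$ a large constant. By density, replace each copy by an arbitrarily close tuple of signals $w_t$. By continuity, all these tuples have $|\Lambda|\ge|\Lambda(X)|/2$.

By Lemma 1(a), their statistics $Z$ have disjoint supports and satisfy $\mathbb EZ^2\le C\delta^d$ and $|\partial_V\mathbb EZ|\ge c\delta^{d-1}$. For $T$ large enough, (18) then gives $J^*(a)\ge c\delta^{-2}$. This is impossible as $\delta\to0$, which proves the claim.

It follows that $V(x+x')-V(x)-V(x')\in\operatorname{span}(x,x')$ for all $x,x'$. The same holds for $V'(x)=V(x)-A^{\mathsf T}x$, whatever the matrix $A$. So the subspaces that $V'$ maps into themselves are closed under sums and intersections.

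Choose $A$ so that these subspaces include the $p$ coordinate axes and the line through $(1,\dots,1)$. To do so, first subtract the linear map that agrees with $V$ on the axes, and then a suitable diagonal map. For $p\ge3$, every line spanned by a rational vector is obtained from these $p+1$ lines by finitely many sums and intersections. This is the Möbius net, or net of rationality [15]. By continuity, $V'$ maps every line into itself. As $V$ is tangent, $V=V^A$. Hence $J^*(a)\ge\mathcal I(A)$, and (20) completes the proof of (10).

**The bound on $\Gamma$.** We have $\mu=1-s/p$, where $s=\mathbb E\operatorname{Var}(\chi\mid\chi+\sigma\xi)\le\sigma^2\le1$. This gives the limit as $\sigma\to0$, and also
$$
2\Gamma\le\frac1{1-s/p}+\frac{1+2/p}{1+(2-1/p)s}.
$$
The right side is convex in $s\in[0,1]$. It equals $2+2/p$ at $s=0$, and $\frac p{p-1}+\frac{p+2}{3p-1}\le2+2/p$ at $s=1$. ∎

## Appendix F: Proof of Proposition 2

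The upper bound is (8), and the argument for the term $1/N^2$ in Appendix D applies to $p=2$. It remains to prove $R\ge c\sigma_e/N$ when $N\ge1/\sigma_e$.

Let $b$ be the $\pi/2$-periodic function equal to $(1-2|\alpha|/\sigma_e)_+$ on $[-\pi/4,\pi/4]$. For $\theta\le\sigma_e/4$, put $\tau(\alpha)=\alpha+\theta b(\alpha)$, so that $|\tau'-1|\le1/2$. Let $\tau$ act on $\mathbb R^2$ through the polar angle. It preserves cyclic order and commutes with quarter turns. Hence $\tau(x)^{\mathsf T}\tau(x')$ and $x^{\mathsf T}x'$ always have the same sign.

Compare a target at angle $0$ and uniform archived signals with their images under $\tau$. The targets differ by the angle $\theta$, and the new density lies in $[2/3,2]$. Applying $\tau$ to all signals has the same effect on the signs as replacing each $g$ by $\tau^{-1}(g)$. The Kullback-Leibler divergence of the law of $(h,g)$ from that of $(h,\tau^{-1}(g))$ is
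$$
\mathbb E\,\frac{\|\tau(g)-g\|^2+2e^{\mathsf T}(\tau(g)-g)}{2\sigma_e^2}-\mathbb E\log\tau'.
$$

The cross term has nonpositive mean, because $\mathbb E[e\mid g]$ is a positive multiple of $g$ and $\|\tau(g)\|=\|g\|$. The polar angle of $g$ is uniform, so $\mathbb E\|\tau(g)-g\|^2\le C\theta^2\sigma_e$ and $\mathbb E\tau'=1$. It follows that $-\mathbb E\log\tau'\le\mathbb E(\tau'-1)^2\le C\theta^2/\sigma_e$. The divergence between the two data laws is therefore at most $CN\theta^2/\sigma_e$, for every $T$. Take $\theta=c\sqrt{\sigma_e/N}$ and apply Le Cam's method. ∎
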